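# INCONSISTENCY OF SPLINE SMOOTHING WITH AN ESTIMATED ORDER PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein (1993) selected the smoothing parameter and a continuous order $\theta_2>1$ of a periodic spline by modified maximum likelihood (MML) or generalized cross validation (GCV). For evenly spaced data with Gaussian errors of unknown variance, we show that neither method need be consistent when the order may approach 1. For a constant regression function, both nearly interpolate the data with probability bounded away from zero. For certain Weierstrass functions they do so with probability tending to one along a set of sample sizes of positive lower density.

We find the exact smoothness that prevents this. Let $\psi(K)$ be a nonincreasing bound on the error of uniform approximation by trigonometric polynomials of degree $K$. MML is consistent for every nonconstant continuous periodic function obeying the bound if and only if $\psi(K)=O(K^{-1/2}\log^{1/2}K)$. For GCV the condition is $\psi(K)=O(K^{-1}\log^{1/2}K)$. We also show that Stein's second-order risk expansions for linearized GCV fail, at even sample sizes, for exact GCV with unbounded parameters, and that no predictor has an excess risk of order $1/n$ uniformly as the true order approaches 1.

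*Key words and phrases.* Nonparametric regression, kriging, nugget effect, aliasing, generalized cross validation, modified maximum likelihood.

## 1. Introduction

A smoothing spline of fixed order can be tuned very effectively from the data. Under mild conditions, GCV does asymptotically as well as the best smoothing parameter [Speckman (1985), Wahba (1985) and Li (1986)]. Stein (1993) embedded periodic splines in a family of kriging predictors with a continuous order and estimated the order as well. For Gaussian regression functions, and for fixed ones with power-law Fourier coefficients, he found that linearized versions of MML and GCV are both asymptotically optimal, with an advantage to MML in the second term of the risk. He conjectured that the exact estimates behave in the same way.

This paper asks how far these conclusions extend. The main finding is that estimating the order can destroy consistency, and that this happens at different, exactly identifiable levels of smoothness for the two methods. Between these levels there are fixed functions for which MML attains the usual minimax rate while GCV is inconsistent.

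We keep Stein's setting. The data are
$$Y_i=f((i-1)/n)+\varepsilon_i,\qquad i=1,\dots,n,$$
where $f$ is continuous with period 1 and the errors are independent $N(0,\theta_3)$. The estimate $\hat f$ is the best linear unbiased predictor under the model in which $f$ is a Gaussian process with unknown constant mean and
$$\operatorname{cov}\{f(x),f(x')\}=\theta_1\theta_3\sum_{k\ge1}k^{-\theta_2}\cos\{2\pi k(x-x')\},\qquad \theta_1>0,\ \theta_2>1. \tag{1.1}$$
Put $m=n-1$. Let $Z_j=g_j+e_j$, $1\le j\le m$, be the nonconstant coefficients of the data in the orthonormal real Fourier basis, split into signal and error. The frequency of $Z_j$ is $k_j=\min(j,n-j)$. The estimate retains the sample mean and multiplies $Z_j$ by $1-1/w_j$, where
$$w_j=1+\tfrac12\theta_1n^{1-\theta_2}H(\theta_2,k_j/n),\qquad H(\nu,x)=\sum_{l\in\mathbb Z}|l+x|^{-\nu}.$$
MML, after profiling out $\theta_3$, and GCV minimize, respectively,
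$$V_1=\frac{\sum Z_j^2w_j^{-1}}{(\prod w_j^{-1})^{1/m}}\qquad\text{and}\qquad V_2=\frac{\sum Z_j^2w_j^{-2}}{(m^{-1}\sum w_j^{-1})^2}. \tag{1.2}$$
Throughout, $p=1$ denotes MML and $p=2$ denotes GCV. Since the infimum need not be attained, $\hat\theta$ is any measurable choice with $V_p(\hat\theta)\le(1+n^{-4})\inf V_p$. Unless stated otherwise, the infimum is over all $\theta_1>0$ and $\theta_2>1$. We write ASE for the average squared error at the design points, and call a method *consistent* at $f$ if $\mathrm{ASE}(\hat\theta)\to0$ in probability.

The closest earlier work on joint estimation, after Stein's, is by Serra and Krivobokova (2017). They use a power-law approximation to the eigenvalues and obtain adaptive rates for marginal likelihood under Sobolev smoothness greater than $1/2$. Such an approximation omits the aliasing that causes the failure found here. Karvonen (2023) studies estimated smoothness for noiseless data. Wahba and Wang (1995) examine the small probability that GCV of fixed order nearly interpolates.

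It is familiar in geostatistics that a very rough process resembles measurement error, and De Oliveira and Han (2022) discuss the interplay of the two. For fixed smoothness, Tang, Zhang and Banerjee (2021) show that the error variance can nevertheless be estimated consistently. Two of our tools are borrowed. Signals with spectral gaps were used to mislead empirical Bayes methods by Szabó, van der Vaart and van Zanten (2015), where it is coverage that fails. Uniform control of the noise through the ordering of smoothers goes back at least to Kneip (1994).

Section 2 shows that each predictor is a mixture of the raw data and an ordinary smoother, and that the criteria see only the smoother. Section 3 gives the counterexamples and the exact thresholds for consistency. Section 4 gives two lower bounds that limit the scope of Stein's risk expansions. Proofs are in the Appendices.

## 2. The effect of aliasing

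The minimizers of (1.2) do not depend on the scale of the data, so we take the true $\theta_3$ to be 1, except in Proposition 4.2. Write $\nu=\theta_2$. For $0<x\le1/2$,
$$H(\nu,x)=2\zeta(\nu)+x^{-\nu}\{1+A(\nu,x)\},\qquad A(\nu,x)=x^\nu\sum_{l\ge1}\{(l-x)^{-\nu}+(l+x)^{-\nu}-2l^{-\nu}\},$$
where $\zeta$ is Riemann's zeta function. Convexity and telescoping give $0\le A\le\{x/(1-x)\}^\nu\le2x$. Define $q$ and $N$ by
$$\frac q{1-q}=\theta_1n^{1-\nu}\zeta(\nu),\qquad N^\nu=\tfrac12n\theta_1(1-q).$$
Then
$$\frac1{w_j}=(1-q)r_j,\qquad r_j=\frac1{1+(N/k_j)^\nu\{1+A(\nu,k_j/n)\}},\qquad q=2\zeta(\nu)(N/n)^\nu. \tag{2.1}$$
The map $(\theta_1,\theta_2)\mapsto(N,\nu)$ is a bijection onto $\{N>0,\ \nu>1,\ q<1\}$. Since $H(\nu,\cdot)$ decreases on $(0,1/2]$, $r_j$ increases with $k_j$.

Put $s_j=1-r_j$. By (2.1), the fitted values are
$$\hat f=qY+(1-q)\tilde f,$$
where $\tilde f$ is the smoother with multipliers $s_j$ and bandwidth about $1/N$. The factor $1-q$ cancels from both criteria in (1.2). For $N$ much smaller than $n$, the weight $q$ rises from nearly 0 to 1 as $\nu-1$ falls to about $2N/n$. A criterion that prefers a slightly lower order for $\tilde f$ will therefore lead to interpolation.

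Let $B(N,\nu)=\sum r_j^pg_j^2$. The following result, proved in Appendix A, shows that $\hat q$ is the only possible source of inconsistency.

**PROPOSITION 2.1.** *Let $f$ be allowed to depend on $n$. Suppose $V_p$ is minimized over a set containing a nonrandom point $(N^*,\nu^*)$ with $\nu^*>1$ fixed, $N^*\to\infty$ and $R_n=N^*+B(N^*,\nu^*)=o(n)$. Then, for a constant $C$ depending on $\nu^*$,*
$$P\{\hat N+B(\hat N,\hat\nu)\le CR_n\}\to1,$$
*and*
$$\mathrm{ASE}(\hat\theta)^{1/2}=\hat q+O_P\{(R_n/n)^{1/2}\}.$$

**COROLLARY 2.1.** *For either method and every fixed continuous $f$, $\mathrm{ASE}(\hat\theta)=\hat q^2+o_P(1)$. If $\theta_2$ is fixed, or is restricted to $[1+\delta,\infty)$ for a fixed $\delta>0$, both methods are consistent at every continuous $f$.*

## 3. Deterministic regression functions

Define the event
$$\mathcal I_n=\{\hat q>1-1/\log n\}.$$
On $\mathcal I_n$, the residual sum of squares is at most $(\log n)^{-2}$ times the total sum of squares about the mean. The results of this section are proved in Appendix B.

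**PROPOSITION 3.1.** *Let $0<\gamma<p/2$ and*
$$f(x)=\sum_{l\ge1}b^{-\gamma l}\cos(2\pi b^lx), \tag{3.1}$$
*where the integer $b$ is sufficiently large, depending on $\gamma$. Along a set of sample sizes of positive lower density, $P(\mathcal I_n)\to1$ and $\mathrm{ASE}(\hat\theta)\to1$ in probability.*

The limit 1 is the error of the unsmoothed data. The same failure occurs for the simplest regression function.

**PROPOSITION 3.2.** *If $f$ is constant, then $\liminf_nP(\mathcal I_n)>0$ for both methods. In particular, neither is consistent.*

The proof does not give a useful numerical value for this probability.

Let $\mathcal E_K(f)$ be the uniform distance from $f$ to the trigonometric polynomials of degree at most $K$. Our main result identifies the smoothness needed for consistency.

**PROPOSITION 3.3.** *Let $p=1$ or $2$.*

(a) *If $f$ is nonconstant and*
$$\mathcal E_K(f)=O(K^{-p/2}\log^{1/2}K), \tag{3.2}$$
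*then method $p$ is consistent at $f$. If also $\mathcal E_K(f)=O(K^{-\gamma})$ for some $\gamma\ge p/2$, then $\mathrm{ASE}(\hat\theta)=O_P(n^{-2\gamma/(2\gamma+1)})$.*

(b) *Let $\psi$ be any positive nonincreasing sequence that is not $O(K^{-p/2}\log^{1/2}K)$. There is a nonconstant continuous $f$, with $\mathcal E_K(f)\le\psi(K)$ for all $K\ge1$, such that along a subsequence $P(\mathcal I_n)\to1$ and $\mathrm{ASE}(\hat\theta)\to1$ in probability.*

By Jackson's theorem, (3.2) holds for MML whenever $f$ has modulus of continuity $O[\{h\log(1/h)\}^{1/2}]$, which is Lévy's modulus for Brownian motion. The function (3.1) is Hölder continuous of exponent $\gamma$. Hence MML is consistent for all nonconstant functions of Hölder exponent $\gamma$ exactly when $\gamma\ge1/2$, and GCV exactly when $\gamma\ge1$. Combining Propositions 3.1 and 3.3 separates the methods.

**COROLLARY 3.1.** *Let $f$ be given by (3.1), with $1/2\le\gamma<1$ and $b$ sufficiently large. The ASE of MML is $O_P(n^{-2\gamma/(2\gamma+1)})$. The ASE of GCV tends to 1 in probability along a set of sample sizes of positive lower density.*

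The form of (3.2) has a simple explanation. Near $\nu=1$, a fixed nonzero Fourier coefficient contributes a multiple of $nN^{-p}$ to $V_p$, and a negative multiple of $nN^{-p}\log N$ to its derivative in $\nu$. This pushes the order away from 1. It can be overcome only if the energy at frequencies of order $N$ and above is at least comparable to $N^{-p}\log N$. A constant function has no such coefficient to protect it.

The failure is also typical in the sense of category.

**COROLLARY 3.2.** *For either method, the continuous periodic functions with $\limsup_nP(\mathcal I_n)=1$ form a dense $G_\delta$ set in the uniform norm.*

Propositions 3.1, 3.2 and 3.3(b) remain true under arbitrary fixed upper bounds on $\theta_1$ and $\theta_2$, such as those in Stein's simulations. By Corollary 2.1, a fixed lower bound on $\theta_2-1$ removes the problem.

## 4. Lower bounds for prediction with estimated parameters

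We now return to the regression functions that Stein studied. His expansions (3.4) and (5.5) assign linearized GCV an excess risk of order $1/n$. They are false for the exact estimate, this time because of very large orders. Both results of this section are proved in Appendix C.

**PROPOSITION 4.1.** *Let $\hat\theta$ be the GCV estimate, with no upper bounds on $\theta_1$ or $\theta_2$, and let $n\to\infty$ through even integers.*

(a) *If $f$ is fixed and $g_{n/2}\to0$, then*
$$E\,\mathrm{ASE}(\hat\theta)\ge\{1-o(1)\}\{2/(\pi n)\}^{1/2}.$$

(b) *If $f$ follows the Gaussian model (1.1) with fixed $\theta$, the same lower bound holds for $E\,\mathrm{ASE}(\hat\theta)-E\,\mathrm{ASE}(\theta)$.*

Suppose the squared Fourier amplitudes of $f$ are asymptotic to a multiple of $k^{-\nu}$ with $\nu>2$, as in Stein's (5.1). Then $g_{n/2}=O(n^{(1-\nu)/2})$, so part (a) applies. The optimal spline risk is of order $n^{-1+1/\nu}$, and so the risk ratio for exact GCV tends to infinity along even $n$. In part (b), if $\hat\theta$ depends on the data only through the periodogram, stationarity gives the same bound at each design point.

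The last result shows that, under (1.1), the confounding in Section 2 limits every method.

**PROPOSITION 4.2.** *There is a $c>0$ with the following property for all large $n$ and all $0<\epsilon\le1/\log n$. There are two Gaussian models (1.1), each with $\theta_2\in[1+\epsilon,1+2\epsilon]$ and with $\theta_3$ and $\operatorname{var}f(0)$ in $[c,1/c]$, such that the expected ASE of any predictor exceeds that of the best linear unbiased predictor by at least*
$$c\min\{1,(n\epsilon^3)^{-1}\}$$
*in one of them.*

Thus no method has excess risk $O(1/n)$ uniformly in the order, even with signal and error variances bounded away from zero and infinity. If $\theta_2-1$ may be as small as $n^{-1/3}$, the excess risk cannot even tend to zero uniformly. We do not claim matching upper bounds for the results of this section.

## APPENDICES

## Appendix A. Proof of results from Section 2

The letters $c,C$ denote positive constants that may change from line to line. "With high probability" means with probability tending to one. With $y_j=k_j/N$, the bound $0\le A\le1$ gives
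$$\tfrac13\min(1,y_j^\nu)\le r_j\le\min(1,y_j^\nu),\qquad (1+y_j^\nu)^{-1}\le s_j\le\min(1,2y_j^{-\nu}). \tag{A.1}$$
In particular, $r_j\le\min(1,y_j)$, $s_j\le\min(1,2/y_j)$ and $\sum s_j^2\le8N$.

Write $V_p=\sum r_j^pZ_j^2/M$, where $M=(\prod r_j)^{1/m}$ for $p=1$ and $M=(m^{-1}\sum r_j)^2$ for $p=2$. In both cases,
$$\Big(\prod r_j\Big)^{p/m}\le M\le\Big(m^{-1}\sum r_j^{p/2}\Big)^2\le1. \tag{A.2}$$
Put $S=\sum e_j^2$, $v=S/m=1+O_P(n^{-1/2})$ and $\Delta=\sum r_j^p-mM\ge0$.

**LEMMA A.1.** *Define $\Xi$ by $\sum r_j^pZ_j^2=v\sum r_j^p+B+\Xi$, so that*
$$M(V_p-S)=v\Delta+B+\Xi. \tag{A.3}$$
*For each $\eta>0$, $|\Xi|\le\eta(N+B)+O_P(1)$, where the last term does not depend on $(N,\nu)$ and is tight uniformly in $f$.*

PROOF. We have
$$\Xi=-\sum(1-r_j^p)(e_j^2-v)+2\sum r_j^pg_je_j.$$
By the law of the iterated logarithm and the bound on $v-1$,
$$\max_K K^{-2/3}\Big|\sum_{k_j\le K}(e_j^2-v)\Big|=O_P(1).$$
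The weights $1-r_j^p$ decrease with $k_j$ and are at most $\min(1,4N/k_j)$. Summation by parts bounds the first sum in $\Xi$ by
$$O_P(1)\sum_kk^{-1/3}\min(1,4N/k)\le O_P(1)N^{2/3}\le\eta N+O_P(1).$$

Next, $r_j^p$ is a combination of the indicators of $\{k_j\ge K\}$, with nonnegative weights of total at most 1. The sums $\sum_{k_j\ge K}g_je_j$ are distributed as a Brownian motion $\mathcal B$ at the times $\sum_{k_j\ge K}g_j^2$. Since $\sup_t\{2|\mathcal B(t)|-\eta t\}$ is finite, the second term of $\Xi$ is at most $\eta B+O_P(1)$ in absolute value. □

PROOF OF PROPOSITION 2.1. At $(N^*,\nu^*)$ we have
$$-\sum\log r_j\le2N^*\int_0^\infty\log(1+2y^{-\nu^*})\,dy=CN^*.$$
By (A.2), $M\to1$ and $\Delta\le m(1-M)\le CN^*$ there. Hence, with high probability,
$$V_p(\hat\theta)-S\le CR_n. \tag{A.4}$$

We first exclude $N\ge n/100$. Let $u_j$ be $r_j^{p/2}$ divided by its average, so that $V_p\ge\sum u_j^2Z_j^2$. By (A.1), $r_j\le0.03\,r_{j'}$ whenever $k_j\le n/10^4$ and $k_{j'}\ge n/100$. More than half the indices are of the second kind, so one of them has $u_{j'}\le2$. Therefore $u_j\le2/5$ whenever $k_j\le n/10^4$.

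Number the coordinates from the highest frequency downward. Set $\phi_i=n^{-1/4}$ for $i\le n^{1/2}$ and $\phi_i=1-\eta$ otherwise. The $Z_i^2$ are independent and stochastically no smaller than $\chi_1^2$ variables. By the strong law, with high probability $\sum_{i\le l}Z_i^2\ge\sum_{i\le l}\phi_i$ for every $l$. Summation by parts then gives
$$V_p\ge\sum\phi_iu_i^2=\sum\phi_i(u_i-1/\phi_i)^2+2m-\sum1/\phi_i\ge c(1-\eta)m+2m-\frac m{1-\eta}-n^{3/4}.$$
For small $\eta$ this exceeds $(1+c/2)m$ for all large $n$. By (A.4), $\hat N<n/100$ with high probability.

Now let $N<n/100$. We have $r_j^{p/2}\le2^{-1/2}$ for $k_j\le N$ and $r_j^{p/2}\ge0.9$ for $k_j\ge20N$. By (A.2), $\Delta$ is at least the sum of squares of the $r_j^{p/2}$ about their average. Hence $\Delta\ge c(N-1)$, and Lemma A.1 gives
$$M(V_p-S)\ge c(N+B)-O_P(1).$$
Together with (A.4) and $M\le1$, this proves the first assertion.

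The error of the fit in coordinate $j$ is $qe_j+(1-q)(s_je_j-r_jg_j)$. We have $\sum r_j^2g_j^2\le B$, and summation by parts gives $\sum s_j^2e_j^2\le O_P(1)\sum s_j^2\le O_P(1)N$ uniformly. The sample mean contributes $O_P(1)$ to the squared error. The second assertion follows from the triangle inequality. □

PROOF OF COROLLARY 2.1. A trigonometric polynomial of degree $K$ has no discrete coefficients at frequencies above $K$. Thus
$$T(K):=\sum_{k_j>K}g_j^2\le n\,\mathcal E_K(f)^2. \tag{A.5}$$
Grouping frequencies dyadically gives, for $N\ge1$,
$$B(N,\nu)\le n\sum_{i\ge0:\,2^i\le N}(2^{i+1}/N)^\nu\,\mathcal E_{2^i-1}(f)^2. \tag{A.6}$$
Since $\mathcal E_K(f)\to0$, Proposition 2.1 applies with $N^*=n^{1/2}$ and any permitted $\nu^*$. If $\hat\nu\ge1+\delta$, then with high probability $\hat q\le2\zeta(1+\delta)\hat N/n=o_P(1)$. □

## Appendix B. Proof of results from Section 3

We need the derivative of the criterion near the lowest order. For $L\in\{0,1\}$, define
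$$D=\partial_\nu-(L/\nu)N\partial_N,\qquad B_0(N)=\sum\min(1,y_j)^pg_j^2,$$
$$\Lambda_L(\nu)=\int_0^\infty\frac{y^{(p-1)\nu}(\log y+L)}{(1+y^\nu)^{p+1}}\,dy.$$
The function $\Lambda_L$ is continuous on $[1,2]$, and $\Lambda_L(1)=(p-1)/2+L/p$.

**LEMMA B.1.** *Let $N_0\to\infty$, fix $\kappa>0$, and allow $f$ to depend on $n$. Uniformly in $N_0\le N\le n^{1-\kappa}$ and $1<\nu\le2$,*
$$\frac Mp\,DV_p=-2N\Lambda_L(\nu)+\sum r_j^ps_j(\log y_j+L)g_j^2+o_P\{N+B_0(N)\}.$$

PROOF. For $1\le\nu\le2$, termwise differentiation shows that $A$ and its first three derivatives in $\nu$ are $O(x)$. We have $Dr_j=r_js_j\lambda_j$, where
$$\lambda_j=\log y_j+L-\partial_\nu\log\{1+A(\nu,k_j/n)\}.$$
With $t=\sum r_j^pZ_j^2/\sum r_j^{p-1}$, differentiation gives, for both values of $p$,
$$\frac Mp\,DV_p=\sum r_j^{p-1}s_j\lambda_j\{-s_j+r_jg_j^2+(1-t)+r_j(e_j^2-1+2g_je_j)\}.$$
We take the four terms in turn.

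The first is a Riemann sum whose summands are dominated by $C(1+|\log y_j|)/(1+y_j)^2$. It equals $-2N\{\Lambda_L(\nu)+o(1)\}$.

In the second, replacing $\lambda_j$ by $\log y_j+L$ costs at most $CB_0N/n$, because $s_jk_j\le2N$.

For the third, $\sum s_j|\lambda_j|\le CN\log^2n$, while Lemma A.1 gives $1-t=O_P\{n^{-1/2}+(N\log n+B_0)/n\}$. The product is $o_P(N+B_0)$.

Call the fourth term $X(N,\nu)$, and consider the rectangle $2^i\le N\le2^{i+1}$, $1\le\nu\le2$. The coefficient $r_j^ps_j\lambda_j$ and its derivatives up to second order in $(\log N,\nu)$ are bounded there by
$$C\min(y^p,y^{-1})(1+|\log y|)^3,\qquad y=k_j/2^i.$$
So $X$ and these derivatives of $X$ have second moments at most $CQ_i$, where $Q_i=2^i+B_0(2^i)$. Sobolev's inequality on the rectangle gives $E\sup X^2\le CQ_i$. Hence
$$P(\sup|X|>Q_i^{2/3})\le C2^{-i/3}.$$
Summing over $i\ge\log_2N_0-1$ completes the proof. □

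All the counterexamples come from the next lemma. Put
$$\tau=(1.1)^{p+1}/p,\qquad \omega(y)=\min(1,y)^p\{1+\log_+(1/y)\}\le1.$$

**LEMMA B.2.** *There is an absolute constant $\epsilon_0>0$ with the following property. Along a sequence of sample sizes, let the integers $J\to\infty$ satisfy $J\le n^{1-\kappa}$ for some fixed $\kappa>0$. Suppose $g=g^0+g^1$, where $g^0$ is supported at frequency $J$ and*
$$\Big|\frac{\|g^0\|^2}{2J}-\tau\Big|\le\epsilon_0,\qquad\sum\omega(k_j/J)(g_j^1)^2\le\epsilon_0J. \tag{B.1}$$
*Then $P(\mathcal I_n)\to1$ and $\mathrm{ASE}(\hat\theta)\to1$ in probability. This also holds under fixed upper bounds on $\theta_1$ and $\theta_2$.*

PROOF. *Step 1: the limiting criterion.* Put $\alpha=1/\nu$ and $\rho=(N/J)^\nu$. Let $h_1(s)=-\log(1-s)-s$ and $h_2(s)=s^2$, and define
$$d_p(\alpha)=\int_0^\infty h_p\{(1+y^\nu)^{-1}\}\,dy,\qquad\Phi(\rho,\alpha)=\rho^\alpha d_p(\alpha)+\tau(1+\rho)^{-p}.$$
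A beta integral gives $d_2=\Gamma(1+\alpha)\Gamma(2-\alpha)$, and integration by parts gives $d_1=d_2/\alpha$. The function $\log d_2$ is convex and symmetric about $1/2$, with value 0 and slope 1 at $\alpha=1$. Hence
$$d_1\ge d_2\ge\max(\pi/4,e^{\alpha-1}),\qquad d_1\ge1.$$

Let $\Phi_0=\Phi(1/10,1)$, which is $1.2$ for $p=1$ and $0.65$ for $p=2$. We claim that on $\rho>0$, $0<\alpha\le1$, the difference $\Phi-\Phi_0$ is bounded below by a positive number outside any neighborhood of $(1/10,1)$. For $\rho\le1/e$,
$$\Phi\ge\{\rho+\tau(1+\rho)^{-p}\}+\rho\{(e\rho)^{\alpha-1}-1\}.$$
The first term is strictly convex, with minimum $\Phi_0$ at $\rho=1/10$. The second is nonnegative, and for $\rho$ near $1/10$ it is small only if $\alpha$ is near 1. The remaining values of $\rho$ are covered as follows.

| $p$ | Range of $\rho$ | Lower bound for $\Phi$ |
|---|---|---|
| 1 | $[1/e,1]$ | $\rho+\tau/(1+\rho)>1.25$ |
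| 1 | $[1,4]$ | $1+\tau/5>1.24$ |
| 1 | $[4,\infty)$ | $(\pi/4)4^\alpha/\alpha>2$ |
| 2 | $[1/e,1/2]$ | $1/e+4\tau/9>0.66$ |
| 2 | $[1/2,1]$ | $\pi\rho/4+\tau/(1+\rho)^2>0.68$ |
| 2 | $[1,\infty)$ | $\pi/4>0.78$ |

*Step 2: locating the estimate.* Put $a=\sum s_j$ and $G=\sum h_p(s_j)$. Then $\Delta=G-a^2/m$ for $p=2$, and $\Delta=m-a-me^{-(a+G)/m}$ for $p=1$. If $N\le CJ$, then $a=O(J\log n)$, so in both cases
$$\min(G,4J)-o(J)\le\Delta\le G. \tag{B.2}$$

Take $N^*=J/10$ and fix $\nu^*\in(1,1+\epsilon_0]$. If $\nu^*$ is close enough to 1, the corresponding $\theta_1$ tends to zero, so the point respects any fixed upper bounds. At this point $G=2N^*d_p(1/\nu^*)+o(J)$ and $M\to1$. Also, by (B.1) and the triangle inequality,
$$B/(2J)\le\tau(1+\rho)^{-p}+C\epsilon_0^{1/2}.$$
Lemma A.1 therefore gives
$$\{V_p(\hat\theta)-S\}/(2J)\le\Phi_0+C\epsilon_0^{1/2}+o_P(1), \tag{B.3}$$
where $C$ is absolute. Proposition 2.1 gives $\hat N+B(\hat N,\hat\nu)=O(J)$ with high probability, so $\Xi=o_P(J)$ at $\hat\theta$.

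For a lower bound, retaining only frequency $J$ gives, uniformly in $(N,\nu)$,
$$B/(2J)\ge\tau(1+\rho)^{-p}-C\epsilon_0^{1/2}-o(1).$$
If $\rho<1/200$, then $\tau(1+\rho)^{-p}>\Phi_0+0.003$. For small $\epsilon_0$, this case is excluded by (A.3), (B.3) and $\Delta\ge0$. If $\rho\ge1/200$ and $N\le CJ$, then $N\ge J/200$, and (A.1) and monotonicity give
$$G\ge2N\int_{1/N}^{n/(3N)}h_p\{(1+y^\nu)^{-1}\}\,dy\ge2Nd_p(\alpha)\{1-o(1)\}.$$
This is uniform in $\nu>1$, because the omitted parts of the integral total $O(\nu^{2-p}N^{-1}\log N+N/n)$, while $d_p\ge(\pi/4)\nu^{2-p}$.

Combining these bounds with (A.3), (B.2) and (B.3) yields
$$\Phi(\hat\rho,\hat\alpha)\le\Phi_0+C\epsilon_0^{1/2}+o_P(1).$$
By Step 1, for any given $\delta>0$ and sufficiently small $\epsilon_0$, the estimate lies with high probability in
$$U=\{|N/J-1/10|\le\delta,\ 1<\nu\le1+\delta\}.$$

*Step 3: the slope in the order.* On $U$ we have $|r_j^ps_j\log y_j|\le C\omega(k_j/J)$ and $B_0=O(J)$. Lemma B.1 with $L=0$, together with (B.1), gives
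$$\frac M{2J}\,\partial_\nu V_p=-p\frac NJ\Lambda_0(\nu)+\frac{p\tau\rho}{(1+\rho)^{p+1}}\log\frac JN+O(\epsilon_0^{1/2})+o_P(1).$$
At $N/J=1/10$ and $\nu=1$, the two main terms add to $(\log10-p+1)/10>0.13$. Choose $\delta$ small, and then $\epsilon_0$ small. With high probability, $\partial_\nu V_p\ge J/5$ throughout $U$.

*Step 4: reaching the boundary.* Suppose the conclusions of Steps 2 and 3 hold but $\hat q\le1-1/\log n$. Keep $N=\hat N$ and lower $\nu$ until $q=1-1/(2\log n)$. This is possible because $q$ increases to infinity as $\nu\downarrow1$.

On this segment, $q\le1$ and $\zeta(\nu)\ge1/(\nu-1)$ imply $\nu-1\ge n^{-2}$. Hence $|\partial_\nu\log q|\le Cn^2$, and the segment has length at least $c/(n^2\log n)$. The criterion falls along it by at least $cJ/(n^2\log n)$. This exceeds the tolerance $O(n^{-3})$ in the definition of $\hat\theta$.

At the endpoint, $\nu-1=O(N/n)$ and $\theta_1=2N^\nu/\{n(1-q)\}=O(N\log n/n)$, so any fixed upper bounds are respected. This contradiction proves $P(\mathcal I_n)\to1$. Proposition 2.1 then gives the limit of the ASE. □

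PROOF OF PROPOSITION 3.1. Take $J=b^l$ and let $g^0$ come from the $l$th term of (3.1), so that $\|g^0\|^2=nJ^{-2\gamma}/2$. The first condition in (B.1) holds when
$$4(\tau-\epsilon_0)b^{(1+2\gamma)l}\le n\le4(\tau+\epsilon_0)b^{(1+2\gamma)l}.$$
The union of these intervals has positive lower density, and on it $J=O(n^{1/(1+2\gamma)})$.

The earlier terms of the series have squared $\omega$-weighted norm at most
$$\|g^0\|^2\sum_{i\ge1}b^{(2\gamma-p)i}(1+i\log b).$$
The sum of the later terms is uniformly bounded by $J^{-\gamma}/(b^\gamma-1)$. However it is aliased, its squared weighted norm is at most $2\|g^0\|^2/(b^\gamma-1)^2$. Since $2\gamma<p$, both multipliers of $\|g^0\|^2$ tend to zero as $b\to\infty$. So Lemma B.2 applies for large $b$. □

PROOF OF PROPOSITION 3.2. Suppose $\pi_n=P_f(\mathcal I_n)\to0$ along a subsequence. Choose $J\to\infty$ so slowly that $J\le\log n$ and $\pi_ne^{2\tau J}\to0$. Let
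$$f_n(x)=f+(4\tau J/n)^{1/2}\cos(2\pi Jx).$$
Then $\|g\|^2=2\tau J$, and Lemma B.2 gives $P_{f_n}(\mathcal I_n)\to1$. But $dP_{f_n}/dP_f$ has second moment $e^{2\tau J}$ under $P_f$. The Cauchy–Schwarz inequality gives $P_{f_n}(\mathcal I_n)^2\le\pi_ne^{2\tau J}\to0$, a contradiction. Inconsistency follows from Proposition 2.1 with $N^*=\log n$. □

PROOF OF PROPOSITION 3.3(a). By (3.2) and (A.6), $B(N,4)\le CnN^{-p}\log N$ for $N\ge2$. Proposition 2.1 gives, with high probability,
$$\hat N+B(\hat N,\hat\nu)\le C(n\log n)^{1/(p+1)}. \tag{B.4}$$
We show that $\hat\nu>1+1/\log n$ with high probability.

Let $\beta_k$ be the squared $L^2$ norm of the component of $f$ at frequency $k$. For each fixed $k\ge1$, convergence of Riemann sums gives $n^{-1}\sum_{k_j=k}g_j^2\to\beta_k$. Some $\beta_k$ is positive, so $B\ge cn\min(1,N^{-2p})$ for $\nu\le2$. If $\hat\nu\le1+1/\log n$, then (B.4) forces $\hat N\ge n^{1/8}$.

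Consider the region
$$n^{1/9}\le N\le n^{2/3},\qquad1<\nu\le1+2/\log n,$$
on which $r_j\ge c\min(1,y_j)$. Put $K=\lfloor N/e^2\rfloor$ and
$$W=\sum_{k_j\le K}y_j^p\log(1/y_j)\,g_j^2.$$
Splitting the frequencies at $K$ and using (A.1) gives
$$\sum r_j^ps_j(\log y_j+1)g_j^2\le-cW+CT(K),\qquad B_0(N)\le W+T(K). \tag{B.5}$$

We claim that $T(K)=o(W)$ uniformly on the region. Retaining any fixed number of frequencies in $W$ shows that
$$\liminf_n\ \inf_N\frac W{nN^{-p}\log N}\ge\sum_{k\ge1}k^p\beta_k>0.$$
If the series diverges, the claim follows because $T(K)\le CnN^{-p}\log N$ by (A.5). If it converges, approximate $f$ by its best trigonometric polynomial of degree $K'=\lfloor n^{3/4}\rfloor$. That polynomial is not aliased, so
$$\{T(K)/n\}^{1/2}\le2\mathcal E_{K'}(f)+\Big(\sum_{k>K}\beta_k\Big)^{1/2}=O(N^{-p/2}).$$
The claim follows in this case too.

Apply Lemma B.1 with $L=1$, for which $\Lambda_1(1)=1$. By (B.5), with high probability $DV_p\le-N$ throughout the region. If $\hat\nu\le1+1/\log n$, start from the estimate and raise $\nu$ by $1/\log n$, keeping $N\nu$ constant. This path has velocity $D$, stays in the region and decreases $q$. It lowers $V_p$ by at least $n^{1/9}/\log n$, contradicting the definition of $\hat\theta$.

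Thus, with high probability, $\zeta(\hat\nu)\le1+\log n$ and $\hat q\le C\hat N\log n/n$. By (B.4), $\hat q^2=o_P(\hat N/n)$. Proposition 2.1 now gives $\mathrm{ASE}(\hat\theta)=O_P(R_n/n)$ for every point $(N^*,\nu^*)$ satisfying its conditions, which proves consistency. For the rate, take $N^*=n^{1/(2\gamma+1)}$ and $\nu^*=2\gamma+1$ in (A.6). □

PROOF OF PROPOSITION 3.3(b). Replacing $\psi(K)$ by $\min\{\psi(K),K^{-1/4}\}$ preserves the hypothesis. Choose integers $3\le J_1<J_2<\cdots$ inductively so that $a_l=2^{-l}\psi(J_l)$ satisfies
$$a_l\le a_{l-1}/l,\qquad a_l^2J_l^p/\log J_l\ge l\sum_{i<l}a_i^2J_i^p\qquad(l\ge2).$$
Let $f(x)=\sum a_l\cos(2\pi J_lx)$. Then $\mathcal E_K(f)\le\sum_{J_l>K}a_l\le\psi(K)$.

Take $J=J_l$ and $n=\lceil4\tau J_l/a_l^2\rceil\ge J^{3/2}$, and let $g^0$ come from the $l$th term. Then $\|g^0\|^2/(2J)\to\tau$. The earlier terms have squared $\omega$-weighted norm at most $2\|g^0\|^2/l$. The sum of the later terms is uniformly $o(a_l)$, so its squared weighted norm is $o(J)$. Lemma B.2 applies. □

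PROOF OF COROLLARY 3.2. For each $n$, $P_f(\mathcal I_n)$ is continuous in $f$. Hence the set in question,
$$\bigcap_{i\ge1}\bigcup_{n\ge i}\{f:P_f(\mathcal I_n)>1-1/i\},$$
is a $G_\delta$. It contains the sum of any trigonometric polynomial and any tail of the series just constructed. Indeed, the polynomial has squared weighted norm $O(nJ_l^{-p}\log J_l)=o(J_l)$. Such sums are dense. □

## Appendix C. Proof of results from Section 4

PROOF OF PROPOSITION 4.1. Put $a_j=1/w_j(\hat\theta)$. Let $\xi_j=e_j$ in case (a) and $\xi_j=Z_j/w_j(\theta)$ in case (b). In either case the quantity to be bounded is at least
$$n^{-1}E\sum(\xi_j-a_jZ_j)^2. \tag{C.1}$$
In case (b) this holds because $Z_j-\xi_j$ is the conditional mean of $g_j$ given the data.

Fix $\eta\in(0,1)$ and let $F=\{mZ_{n/2}^2\le1-\eta\}$. The variable $Z_{n/2}$ is normal, with mean tending to 0 and variance tending to 1. Hence
$$P(F)\sim\{2(1-\eta)/(\pi n)\}^{1/2}.$$
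Letting $\theta_1\to\infty$ and then $\theta_2\to\infty$ concentrates the relative weights $1/w_j$ on $j=n/2$. So $\inf V_2\le m^2Z_{n/2}^2$, which is at most $(1-\eta)m$ on $F$.

Number the coordinates from the highest frequency downward, so that frequency $n/2$ comes first. Let $F'$ be the event that
$$\sum_{i\ge2}\xi_i^2\ge(1-\eta)n\qquad\text{and}\qquad\sum_{2\le i\le l}Z_i^2\ge l-n^{2/3}\quad\text{for all }l.$$
This event is independent of $F$. Its probability tends to one by the law of large numbers, Kolmogorov's inequality and stochastic comparison with $\chi_1^2$ variables.

Let $\bar a$ be the average of the $a_i$, which are nonincreasing and at most 1. On $F\cap F'$, for large $n$, summation by parts gives
$$(1-\eta/2)m\ge V_2(\hat\theta)\ge\frac{\sum a_i^2-n^{2/3}}{\bar a^2}\ge m-\frac{n^{2/3}}{\bar a^2}.$$
Therefore $\sum a_i^2Z_i^2\le m\bar a^2\le2n^{2/3}/\eta$. It follows that (C.1) is at least $\{1-\eta-o(1)\}P(F)P(F')$. Now let $\eta\downarrow0$. □

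PROOF OF PROPOSITION 4.2. Put $t=\min\{1,(n\epsilon^3)^{-1/2}\}$. In both models take mean zero and $N=\epsilon n/4$. Take the orders to be $\nu=1+\epsilon$ and $\nu'=1+\epsilon(1+t)$, and the error variances to be $1-q$ and $1-q'$.

By (2.1), $q=1/2+o(1)$ and $q'=\{1+o(1)\}/\{2(1+t)\}$. Between the two orders $\partial_\nu\log q\le-c/\epsilon$, so $q-q'\ge ct$. The signal variances are $qn^{\nu-1}$ and $q'n^{\nu'-1}$. Since $\epsilon\le1/\log n$, all four variances are bounded away from zero and infinity.

The variance of $Z_j$ is $1/r_j$ in the first model and $1/r_j'$ in the second. The sample mean is independent of the $Z_j$ and is $N(0,1/n)$ in both. Since
$$|\partial_\nu\log r_j|\le C(1+|\log y_j|)/(1+y_j),$$
we have
$$\sum(\log r_j-\log r_j')^2\le CN(t\epsilon)^2\le C.$$
The Kullback–Leibler divergence $\mathrm{KL}$ between the laws $P$ and $P'$ of the data is therefore bounded. The inequality $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}}$ [Tsybakov (2009), Lemma 2.6] shows that their overlap is bounded away from zero.

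For $k_j\ge n/4$ we have $y_j\ge1/\epsilon$, so $r_j\ge1/2$ and $|r_j-r_j'|=o(t)$. Consequently
$$(1-q')r_j'-(1-q)r_j\ge ct.$$
The two conditional means of $(g_1,\dots,g_m)$ are thus at squared distance at least $ct^2\sum_{k_j\ge n/4}Z_j^2$. This is at least $ct^2n$ with high probability under both laws.

In each model, the excess squared error of a predictor on these coordinates is its expected squared distance from the conditional mean. Integrating against $\min(dP,dP')$ shows that the two excesses add to at least $ct^2n$. On the constant coordinate, a predictor can improve on the best linear unbiased predictor by at most the error variance, which is less than 1. Since $t^2n\ge\min(n,\log^3n)\to\infty$, division by $n$ gives the result. □

## REFERENCES

DE OLIVEIRA, V. and HAN, Z. (2022). On information about covariance parameters in Gaussian Matérn random fields. arXiv:2208.13575.

KARVONEN, T. (2023). Asymptotic bounds for smoothness parameter estimates in Gaussian process interpolation. *SIAM/ASA J. Uncertain. Quantif.* **11** 1225–1257.

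KNEIP, A. (1994). Ordered linear smoothers. *Ann. Statist.* **22** 835–866.

LI, K. C. (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *Ann. Statist.* **14** 1101–1112.

SERRA, P. and KRIVOBOKOVA, T. (2017). Adaptive empirical Bayesian smoothing splines. *Bayesian Anal.* **12** 219–238.

SPECKMAN, P. (1985). Spline smoothing and optimal rates of convergence in nonparametric regression models. *Ann. Statist.* **13** 970–983.

STEIN, M. L. (1993). Spline smoothing with an estimated order parameter. *Ann. Statist.* **21** 1522–1544.

SZABÓ, B., VAN DER VAART, A. W. and VAN ZANTEN, J. H. (2015). Frequentist coverage of adaptive nonparametric Bayesian credible sets. *Ann. Statist.* **43** 1391–1428.

TANG, W., ZHANG, L. and BANERJEE, S. (2021). On identifiability and consistency of the nugget in Gaussian spatial process models. *J. Roy. Statist. Soc. Ser. B* **83** 1044–1070.

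TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

WAHBA, G. (1985). A comparison of GCV and GML for choosing the smoothing parameter in the generalized spline smoothing problem. *Ann. Statist.* **13** 1378–1402.

WAHBA, G. and WANG, Y. (1995). Behavior near zero of the distribution of GCV smoothing parameter estimates. *Statist. Probab. Lett.* **25** 105–111.
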